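# Local Voting beyond Euclid: Clone-Robust Approval Weights and Regular Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local voting weighs the elements of a finite set so that near-duplicates share their weight: each voter splits one vote evenly among the elements she approves. When ballots are balls, the weights respect the symmetries of the set in Euclidean spaces, but not in the Manhattan plane. Can other ballots do better? We allow arbitrary populations of voters with arbitrary ballots, and determine the normed spaces in which the outcome can be symmetric, local and Lipschitz-fair to clones. They are the finite-dimensional Euclidean spaces and the planes whose unit ball is an affinely regular polygon. In particular, the Manhattan plane qualifies and Manhattan 3-space does not. In the polygonal planes, our weights depend only on the distance matrix and can be computed exactly in polynomial time. Both directions rest on a geometric theorem: distances determine the perimeter of the convex hull in a normed plane exactly when its unit ball is an ellipse or an affinely regular polygon.

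## 1 Introduction

Two cafés open near a Manhattan diner. The first is two blocks east of it. The second is one block west and one block north. "Same fare either way," says the cab driver, and both owners expect the same business. But the residents frequent every place within two blocks of home, and the second owner soon finds that she shares twice as many customers with the diner as her rival does. Should she blame the street grid, or the habits of the residents?

The same question arises in benchmark aggregation. To keep redundant tasks from dominating a score, Berriaud and Wattenhofer [6] place the tasks in a metric space and weigh them by *local voting*. Every point of the space is a voter who divides one vote among the tasks within distance $r$. In Euclidean spaces, the resulting rule $g_r$ satisfies their axioms. In the Manhattan plane it gives different weights to the two cafés, although the metric cannot tell them apart. Since the Lebesgue measure is essentially the only uniform way to distribute these voters, they conclude that such spaces call for other techniques.

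This argument keeps the shape of the ballots fixed. We ask what happens if it may vary:

> *Which normed spaces have some population of voters whose approval votes yield clone-robust weights?*

One might expect all normed spaces to qualify, since ballots are now unrestricted. One might also expect only Euclidean spaces to qualify, since a symmetry of a finite set need not extend to the ambient space under other norms. Both guesses are wrong.

**Contribution & Outline.** Section 3 defines approval rules and states the classification (Theorem 1). Section 4 constructs a clone-robust approval rule in every plane normed by a regular polygon (Theorems 2 and 3). For the Manhattan plane, the ballots are the axis-parallel rectangles of a fixed perimeter. Section 5 shows that, apart from Euclidean spaces, no other normed space has such a rule, even on sets of at most five points (Theorem 4). Section 6 treats exact computation. Section 7 discusses mixtures of rules and what remains open. The longer proofs are in the appendices.

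## 2 Related Work

Independence of clones originates in social choice [19]. Weights that resist approximate clones were proposed by Procaccia, Schiffer and Zhang [16] and axiomatized in [6]. Berriaud, Wangsutthitham and Wattenhofer [5] strengthened the axioms to Lipschitz conditions and met them in every metric space using threshold graphs, with constants that depend on the size of the set. They also exposed an advantage of voting. Under $g_r$, deleting an element never lowers another weight, whereas none of their clone-robust graph weighting functions has this property [5, Theorem 6.2]. Every approval rule has it, and we determine how far approval rules reach.

The closest rigidity result concerns ballots that are balls. Meyer, Reisner and Schmuckenschläger [15] proved that a norm is Euclidean if the volume of the intersection of two unit balls depends only on the distance between their centers. We assume nothing about the shape of the ballots, not even translation invariance, and exceptional planes appear.

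For general ballots, comparing two elements at a time leads to positive definite functions of the norm, a subject begun by Schoenberg [17] and reviewed in [12]. This cannot decide our question. For instance, $(1-\|x\|_1)_+^{2n-1}$ is positive definite on $\mathbb R^n$ for every $n$ [4]. Our voters realize this kernel on pairs, and the difficulty lies in larger sets.

In the Euclidean plane, contracting a finite set cannot increase the perimeter of its convex hull [1, 7, 18]. Csikós and Horváth [9] extended this to the hyperbolic plane and the hemisphere. We need the corresponding equality for isometric sets in normed planes. For the Manhattan plane, it can be derived from the split decomposition of Bandelt and Dress [3]. We know of no earlier treatment of the other polygons or of the converse.

Our proofs borrow three ideas. Lemma 1 refines the monotonicity lemma for normed planes [14]. Lemmas 5 and 6 use the principle that a cut metric which is almost additive along lines consists of almost monotone cuts [8, 13]. Lemma 7 arrives at the identity by which Ficken [10] characterized inner products, but only for extreme points of the unit ball.

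## 3 Approval Rules and Axioms

A *weighting function* $f$ on a metric space $(E,d)$ assigns to each nonempty finite $S\subseteq E$ a probability distribution $f(S)$ on $S$. We use the axioms of [6] in the Lipschitz form of [5]. Below, $x,y,z$ belong to $S$, and the constant $L$ may depend on $|S|$.

**Axiom 1 (Positivity).** $f(S)(x)>0$.

**Axiom 2 (Symmetry).** $f(S)(x)=f(S)(\tau x)$ for every *self-isometry* $\tau$, that is, every distance-preserving permutation of $S$.

**Axiom 3 (Clone Fairness).** $|f(S)(x)-f(S)(y)|\le L\,d(x,y)$.

**Axiom 4 (Continuity).** If an injection $\pi:S\to E$ moves each point by at most $\delta$, then $|f(S)(x)-f(\pi S)(\pi x)|\le L\delta$.

**Axiom 5 ($\alpha$-Locality).** If $d(x,z)\ge\alpha$ and all points of a finite set $C\subseteq E\setminus S$ lie within distance $\delta$ of $x$, then $|f(S\cup C)(z)-f(S)(z)|\le L\delta$.

A function satisfying all five is *$\alpha$-clone-robust*. If the constants in Axioms 3 and 5 do not depend on $|S|$, it also belongs to the class $\mathcal R_\alpha(E,d)$ of [6].

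**Definition 1 (Approval rule).** An *electorate* on $E$ is a measure space $(\Omega,\mu)$ of voters together with measurable sets $V_x\subseteq\Omega$, for $x\in E$, such that $0<\mu(V_x)<\infty$. The *ballot* of a voter $\omega$ is $A_\omega=\{x:\omega\in V_x\}$. The *score* of $x$ in $S$ and the *turnout* of $S$ are
$$s(S)(x)=\int_{V_x}\frac{d\mu(\omega)}{|A_\omega\cap S|},\qquad Z(S)=\mu\Big(\bigcup_{x\in S}V_x\Big)=\sum_{x\in S}s(S)(x).$$
The associated *approval rule* is $f(S)(x)=s(S)(x)/Z(S)$.

The rule $g_r$ is the case where $\mu$ is the Lebesgue measure and $V_x=B_r(x)$. Under any approval rule, a new element can only lower the other scores and raise the turnout, so it never raises another weight.

Let $I(U)=\mu(\bigcap_{x\in U}V_x)$ be the mass of voters who approve all of $U$. Applying the identity $\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(-1)^j}{j+1}=\frac1k$ to each voter gives
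$$s(S)(x)=\sum_{x\in U\subseteq S}\frac{(-1)^{|U|-1}}{|U|}\,I(U).\tag{1}$$
This is the usual formula for the Shapley value of the game $Z$. For $x\ne y$, it yields
$$s(S)(x)-s(S)(y)=\sum_{T\subseteq S\setminus\{x,y\}}\frac{(-1)^{|T|}}{|T|+1}\Big(I(T\cup\{x\})-I(T\cup\{y\})\Big).\tag{2}$$

For $m\ge2$, let $X_m$ be the plane whose unit ball is a regular $2m$-gon. It models a city with $m$ evenly spaced street directions [20], and $X_2$ is the Manhattan plane.

**Theorem 1.** *Let $\alpha>0$. A real normed space admits an $\alpha$-clone-robust approval rule if and only if it is isometric to a finite-dimensional Euclidean space or to one of the planes $X_m$.*

The Euclidean case is handled by $g_{\alpha/2}$, whose symmetry is proved in [6] and whose Lipschitz bounds we check in Appendix A. The rest follows from Theorems 3 and 4.

## 4 Voting with Polygons

Fix $m\ge2$ and put $\varphi=\pi/m$. The unit ball of $X_m$ has vertices $e_j=(\cos j\varphi,\sin j\varphi)$. We call the closed cone between $e_j$ and $e_{j+1}$ *sector $j$*. With $\ell_j(v)=\tan(\varphi/2)\det(e_j,v)$, we have
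$$\|v\|=\sum_{j=0}^{m-1}|\ell_j(v)|,\tag{3}$$
because both sides are linear on each sector and equal $1$ at each vertex.

For a finite set $U$ in any normed plane, let $p(U)$ be half the perimeter of $\operatorname{conv}U$, measured in the norm. A segment is traversed twice, so $p(\{x,y\})=\|x-y\|$. Along the boundary of a convex set, each $\ell_j$ rises once and falls once. Hence in $X_m$,
$$p(U)=\sum_{j=0}^{m-1}\Big(\max_U\ell_j-\min_U\ell_j\Big).\tag{4}$$

Each of our voters has a total tolerance $\alpha$, which she distributes over the $m$ coordinates. Formally, a voter is a list of intervals $[a_j,b_j]$, for $0\le j<m$, with $\sum_j(b_j-a_j)=\alpha$. She approves $x$ if $\ell_j(x)\in[a_j,b_j]$ for every $j$. The voters lie in a hyperplane of $\mathbb R^{2m}$, and $\mu$ is a multiple of its Lebesgue measure. We denote the approval rule by $h_{m,\alpha}$.

A voter approves all of $U$ exactly when the $2m$ margins $\min_U\ell_j-a_j$ and $b_j-\max_U\ell_j$ are nonnegative. By (4), these margins sum to $\alpha-p(U)$, so they range over a simplex. After normalizing $\mu$,
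$$I(U)=\Big(1-\frac{p(U)}{\alpha}\Big)_+^{2m-1}.\tag{5}$$

Symmetry thus becomes a question about perimeters. The answer is not immediate, since isometric subsets of $X_m$ need not be congruent, and their convex hulls can even have different numbers of vertices.

**Theorem 2.** *Isometric finite subsets $U,U'$ of $X_m$ satisfy $p(U)=p(U')$.*

We sketch the proof, which is given in Appendix A. Discard points of $U$ for as long as this preserves $p(U)$. The remaining points are in convex position, so their perimeter is the length of their shortest closed tour, which distances determine. The main step shows that their images in $U'$ are in convex position too. For this, we compare the angles in two isometric quadruples, before and after rotating one of them by $\varphi$.

**Theorem 3.** *For all $m\ge2$ and $\alpha>0$, the rule $h_{m,\alpha}$ is $\alpha$-clone-robust on $X_m$, and $h_{m,\alpha}(S)$ depends only on the distance matrix of $S$. The constants in Axioms 3 and 5 are independent of $|S|$, and Axiom 3 holds with $L=(2m-1)/\alpha$.*

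**Back to the Cafés.** Let $x=(0,0)$, $y=(2,0)$ and $z=(-1,1)$, as in the counterexample of [6]. With balls of radius $2$, the normalized overlaps are $I(\{x,y\})=1/4$ and $I(\{x,z\})=1/2$, and the weights of $x,y,z$ are $(5,7,6)/18$. Under $h_{2,4}$, which has the same range, both overlaps equal $1/8$ and the weights are $(14,15,15)/44$.

## 5 No Other Norm Works

The impossibility result needs only weak forms of three axioms.

- **(H1)** Axiom 2 holds whenever $|S|\le5$.
- **(H2)** For some $L$, we have $|f(S)(x)-f(S)(y)|\le L\,d(x,y)^\beta$ whenever $|S|=3$.
- **(H3)** For some $\alpha>0$, we have $f(\{x,x',z\})(z)\to f(\{x,z\})(z)$ as $x'\to x$, whenever $d(x,z)\ge\alpha$.

Since weights are bounded, a clone-robust function satisfies all three for every $\beta\in(0,1]$.

**Theorem 4.** *Let $E$ be a real normed space that is isometric neither to a finite-dimensional Euclidean space nor to any $X_m$. Then there is $\beta\in(0,1)$ such that no approval rule on $E$ satisfies (H1)–(H3).*

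The proof, in Appendix B, has three steps. First, we zoom in on a plane of $E$ until the mass of voters separating two points is almost proportional to their distance. Second, we show that at this scale the mass $I(\{x\})-I(U)$ is almost proportional to $p(U)$, for $x\in U$ and $|U|\le4$. Thus the perimeter, which was a design choice in Section 4, is forced by the axioms. Third, we take two independent extreme points of the unit ball that no linear isometry exchanges. Near their directions, we build a five-point set whose symmetry exchanges two quadruples of different perimeters.

The third step also gives a converse to Theorem 2.

**Corollary 1.** *In a normed plane, isometric finite sets always have convex hulls of equal perimeter if and only if the unit ball is an ellipse or an affinely regular polygon.*

## 6 Computational Considerations

Formula (1) has exponentially many terms, but the voters fall into polynomially many types. The rule $h_{m,\alpha}$ therefore needs no sampling.

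**Proposition 1.** *For fixed $m$, the weights $h_{m,\alpha}(S)$ can be computed exactly from $\alpha$ and the numbers $\ell_j(x)$ with $O(|S|^{2m+1})$ arithmetic operations and comparisons.*

*Proof.* We may ignore a voter if one of her intervals $[a_j,b_j]$ misses $\ell_j(S)$. Classify the others by the smallest value $\lambda_j$ and the largest value $\rho_j$ of $\ell_j(S)$ in each interval. There are at most $|S|^{2m}$ classes, and voters in one class approve the same subset of $S$.

As in (5), the voters with $a_j\le\lambda_j$ and $b_j\ge\rho_j$ for all $j$ have mass $(1-\sum_j(\rho_j-\lambda_j)/\alpha)_+^{2m-1}$. The mass of a class is an alternating sum of $4^m$ such terms, in which each $\lambda_j$ may be replaced by its predecessor in $\ell_j(S)\cup\{\pm\infty\}$ and each $\rho_j$ by its successor. Dividing this mass among the approved elements takes $O(|S|)$ operations. ∎

## 7 Discussion

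**Extension to Mixtures.** The second construction of [6] averages the rules $g_r$ over the radius. Such an average need not be an approval rule, because each term has its own turnout. Averaging nevertheless reaches no new space. Call an electorate *translation invariant* if $I(U+v)=I(U)$ for all $U$ and $v$.

**Proposition 2.** *Let $f=\int f_\theta\,d\nu(\theta)$ be a mixture of approval rules on a finite-dimensional normed space $E$. Assume that their electorates are translation invariant and that each $I_\theta(U)$ is measurable in $\theta$. If $f$ is $\alpha$-clone-robust, then $E$ is Euclidean or isometric to some $X_m$.*

The individual rules $f_\theta$ need not be symmetric here. The proof is in Appendix B.

**Fairness without a Rate.** The class $\mathcal R_\alpha$ of [6] prescribes no rate for clone fairness, and we do not classify the spaces in which this class contains an approval rule. Some spaces are excluded by (H1) and (H3) alone, since $I(\{x,y\})$ is then a continuous, nonconstant, positive definite function of the distance (Lemma 4). By results of Misiewicz, Lisitsky and Zastavnyi, no such function exists on $\ell_q^n$ for $n\ge3$ and $2<q\le\infty$; see [12]. The case of $\ell_1^3$ with a small Hölder exponent remains open.

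**Contractions.** By Corollary 1, the perimeter inequality of [1, 7, 18] can hold in a non-Euclidean normed plane only if that plane is some $X_m$. We do not know whether it holds in all of them.

## Appendix A. Proofs for the Construction

The rotation by $\varphi$ and the reflection in the horizontal axis are isometries of $X_m$. Angles below are ordinary polar angles.

The first lemma concerns a hinge with two arms of fixed norms. Opening the hinge may leave the distance between its tips unchanged, but not if an arm reaches a new vertex direction.

**Lemma 1.** *Fix $\rho,\sigma>0$. Let $D(\theta,\eta)$ be the distance in $X_m$ between the vector of norm $\rho$ and angle $\theta$ and the vector of norm $\sigma$ and angle $\eta$. Suppose that*
$$\eta'\le\eta<\theta\le\theta',\qquad\theta'-\eta'<\pi,\qquad D(\theta,\eta)=D(\theta',\eta')>|\rho-\sigma|.$$
*Then neither $(\theta,\theta']$ nor $[\eta',\eta)$ contains a multiple of $\varphi$.*

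*Proof.* Fix the vector $v$ of norm $\sigma$ and angle $\eta$. Let $u$ move counterclockwise along the polygon $\|u\|=\rho$, with angle $t\in(\eta,\eta+\pi)$. The angle of $u-v$ then lies in $(t,\eta+\pi)$.

Apart from finitely many positions, the motion splits into pieces on which $u$ stays in the interior of one sector $i$ and $u-v$ stays in one sector $k$. The bounds on the angle give $i\le k\le i+m$. On sector $k$, the norm is a linear function whose gradient has angle $(k+\frac12)\varphi$. The velocity of $u$ has angle $(i+\frac12)\varphi+\frac\pi2$. So the derivative of $\|u-v\|$ is a positive multiple of
$$\sin\big((k-i)\varphi\big)\ge0.$$
Thus $D$ is nondecreasing in its first argument, as long as the arguments differ by an angle in $(0,\pi)$. By reflection, it is nonincreasing in its second argument. The hypothesis now forces $D(t,\eta)$ to be constant for $t\in[\theta,\theta']$.

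Suppose that $(i+1)\varphi\in(\theta,\theta']$. At $t=(i+1)\varphi$, the angle of $u-v$ strictly exceeds $(i+1)\varphi$, and by continuity this remains true for slightly smaller $t$. The last piece before $t=(i+1)\varphi$ therefore has $k>i$. Its derivative vanishes, so $k=i+m$. Then $u$ and $v-u$ lie in a common sector, on which the norm is additive. This gives $\sigma=\rho+D(\theta,\eta)$, a contradiction.

The claim about $[\eta',\eta)$ follows by reflecting and exchanging the arms. ∎

Call $x\in U$ *essential* in $U$ if it is the unique maximizer or the unique minimizer on $U$ of some $\ell_j$.

**Lemma 2.** *Suppose that all four points of $\{o,a,b,c\}\subseteq X_m$ are essential, and that $o',a',b',c'\in X_m$ have the same respective distances. Then $o'\notin\operatorname{conv}\{a',b',c'\}$.*

*Proof.* By (3) and essentiality, all triangle inequalities among distinct points of $\{o,a,b,c\}$ are strict. The same then holds for the primed points. In particular, neither quadruple has three collinear points.

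Translate so that $o=o'=0$. Since $o$ is essential, a rotation by a multiple of $\varphi$ places $a,b,c$ in the open upper half-plane. Label them so that their angles satisfy
$$0<\theta_b<\theta_c<\theta_a<\pi.$$

Assume that $0\in\operatorname{conv}\{a',b',c'\}$, so that $0$ is interior to this triangle. After reflecting the primed points if necessary, we can choose their angles so that
$$0<\theta'_c-\theta'_b<\pi,\qquad0<\theta'_a-\theta'_c<\pi,\qquad\theta'_a-\theta'_b>\pi.$$
After rotating them by a multiple of $\varphi$, we also have $\theta_c\le\theta'_c<\theta_c+\varphi$.

If $\theta'_b\le0$, then $\theta'_b\le0<\theta_b<\theta_c\le\theta'_c$. This contradicts Lemma 1 for the arms $c$ and $b$. Hence $\theta'_b>0$.

If $\theta'_a\ge\pi+\varphi$, then $\theta'_c-\varphi<\theta_c<\theta_a<\pi\le\theta'_a-\varphi$. This contradicts Lemma 1 for the arms $a$ and $c$, once the primed points are rotated by $-\varphi$. Hence $\theta'_a<\pi+\varphi$.

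Altogether, $0<\theta'_b<\theta'_a-\pi<\varphi$. So $b'$ and $-a'$ both lie in sector $0$, and $\|b'-a'\|=\|b'\|+\|a'\|$. This contradicts the strict triangle inequality. ∎

**Theorem 2 (restated).** *Isometric finite subsets $U,U'$ of $X_m$ satisfy $p(U)=p(U')$.*

*Proof.* By (3) and (4), every closed tour through a finite set $W$ has length at least $2p(W)$. Equality is attained if $|W|\le3$ or if $W$ is in convex position. In these cases, $p(W)$ is half the length of a shortest tour.

Let $W\subseteq U$ be a minimal nonempty subset with $p(W)=p(U)$, and let $W'\subseteq U'$ be its image. If $|W|\le3$, then $p(W)=p(W')$.

Otherwise, minimality and (4) show that every point of $W$ is essential in $W$. Hence $W$ is in convex position, and each point is essential in every quadruple containing it. By Lemma 2 and Carathéodory's theorem, $W'$ is in convex position as well. The two sets have equally long shortest tours, so again $p(W)=p(W')$.

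Therefore $p(U)=p(W')\le p(U')$. Exchanging $U$ and $U'$ gives equality. ∎

The remaining axioms follow from a perturbation argument like the one used for $g_r$ in [6].

**Lemma 3.** *Suppose that $\mu(V_x)=1$ for all $x$, and that $I(\{x,z\})=0$ whenever $d(x,z)\ge\alpha$. Suppose also that*
$$\mu\Big(\bigcup_{c\in C}V_c\setminus V_x\Big)\le K\delta\tag{6}$$
*for every finite set $C$ within distance $\delta\le\alpha$ of $x$. Then the approval rule satisfies Axioms 1, 3, 4 and 5, with constants independent of $|S|$ in Axioms 3 and 5.*

*Proof.* Scores are positive and $Z(S)\ge1$. Since weights lie in $[0,1]$, it suffices to prove the Lipschitz bounds for perturbations of size at most $\alpha$.

A voter in $V_x\cap V_y$ contributes equally to both scores, and $\mu(V_x\setminus V_y)=\mu(V_y\setminus V_x)$. So
$$|f(S)(x)-f(S)(y)|\le|s(S)(x)-s(S)(y)|\le\mu(V_x\setminus V_y),\tag{7}$$
which gives Axiom 3.

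If a score and the turnout each change by at most $\varepsilon$, their quotient changes by at most $2\varepsilon$. In Axiom 4, only the voters in $\bigcup_{u\in S}(V_u\triangle V_{\pi u})$ change their contributions, so we may take $\varepsilon=2K|S|\delta$. In Axiom 5, the set $V_x\cap V_z$ is null. Hence only the voters counted in (6) affect the turnout or the score of $z$, and we may take $\varepsilon=K\delta$. ∎

For $g_{\alpha/2}$ on Euclidean $\mathbb R^n$, the left side of (6) is at most $(1+2\delta/\alpha)^n-1$ after normalization. So Lemma 3 applies, as claimed after Theorem 1.

*Proof of Theorem 3.* By Theorem 2, (5) and (1), the distance matrix determines the scores and hence the weights. In particular, Axiom 2 holds.

Formula (5) gives $\mu(V_x)=1$, and $I(\{x,z\})=0$ for $d(x,z)\ge\alpha$. If a voter approves a point within distance $\delta$ of $x$, then her $2m$ margins at $x$ are at least $-\delta$ and sum to $\alpha$. Such voters lie in a simplex of mass $(1+2m\delta/\alpha)^{2m-1}$ that contains $V_x$. This proves (6), and Lemma 3 applies.

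Finally, (5) gives $\mu(V_x\setminus V_y)\le(2m-1)d(x,y)/\alpha$, so (7) yields the stated constant. ∎

## Appendix B. Proofs of the Impossibility Results

We start with the consequences of the hypotheses on at most three points.

**Lemma 4.** *Let an approval rule on a normed space of dimension at least two satisfy (H1) and (H3). After scaling $\mu$, we have $\mu(V_x)=1$ and $\mu(V_x\setminus V_y)=\psi(\|x-y\|)$ for a continuous function $\psi$ such that:*

1. *$\psi(0)=0$, and $\psi=1$ on $[\alpha,\infty)$;*
2. *$\psi(a)\le\psi(b)+\psi(c)$ whenever $|b-c|\le a\le b+c$;*
3. *the kernel $1-\psi(\|x-y\|)$ is positive definite;*
4. *if (H2) holds as well, then $\psi(t)\le6Lt^\beta$.*

*Proof.* Symmetry on two-point sets makes $\mu(V_x)$ constant, and we scale it to $1$. For $S=\{x,y,z\}$, formula (2) becomes
$$s(S)(x)-s(S)(y)=\tfrac12\big(I(\{y,z\})-I(\{x,z\})\big).\tag{8}$$
By (H1), two pairs of equal length with a common point have the same value of $I$.

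By the intermediate value theorem, any three lengths satisfying the triangle inequalities are realized by a triangle with a prescribed first side. In particular, for each $t>0$, any two points are joined by a chain of steps of length $t$. Hence $I(\{x,y\})$ depends only on $\|x-y\|$, which defines $\psi$. Item 2 is the triangle inequality for $\mu(V_x\triangle V_y)$. Item 3 holds because $I(\{x,y\})$ is the inner product of two indicator functions.

For any electorate with $\mu(V_x)=1$ for all $x$, and any distinct $x,x',z$, we claim that
$$\tfrac12-f(\{x,x',z\})(z)\ \ge\ \tfrac1{18}\max\big\{\mu(V_{x'}\setminus V_x),\ I(\{x',z\})\big\}.\tag{9}$$
In $\{x,z\}$, the score of $z$ is half the turnout. Adding $x'$ lowers this score by at least $I(\{x',z\})/6$. It raises the turnout by $\Delta=\mu(V_{x'}\setminus(V_x\cup V_z))$, to at most $3$. The left side of (9) is therefore at least $(\Delta+I(\{x',z\}))/18$. Since $\mu(V_{x'}\setminus V_x)\le\Delta+I(\{x',z\})$, the claim follows.

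Now take $\|x-z\|\ge\alpha$ and let $x'\to x$. By (H3) and (9), we get $\psi(t)\to0$ as $t\to0$, and also $I(\{x',z\})\to0$. Item 2 gives $|\psi(a)-\psi(b)|\le\psi(|a-b|)$. So $\psi$ is continuous, and item 1 follows.

For item 4, use $Z(S)\le3$ and let $z\to x$ in (8). ∎

**Definition 2.** A sequence of electorates on a normed plane, with measures $\mu_i$, sets $V^i_x$ and scores $s_i$, is *flat* if:

- (a) for each $i$, the mass $M_i=\mu_i(V^i_x)$ does not depend on $x$;
- (b) $\mu_i(V^i_x\setminus V^i_y)\to\|x-y\|$ for all $x,y$;
- (c) $s_i(S)(x)-s_i(S)(\tau x)\to0$ whenever $x\in S$, $|S|\le5$ and $\tau$ is a self-isometry of $S$.

**Lemma 5.** *Suppose that for every $\beta\in(0,1)$, a normed plane has an approval rule satisfying (H1)–(H3). Then it has a flat sequence.*

*Proof.* Fix $i\ge2$ and let $N=i^2$. Choose $\beta<1$ with $N^\beta>N-1$, and take a corresponding rule with its function $\psi$. There is $t>0$ such that
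$$\psi(Nt)>(N-1)\psi(t).$$
Otherwise, for all $k$ we would have
$$1=\psi(\alpha)\le(N-1)^k\psi(\alpha N^{-k})\le6L\alpha^\beta\big((N-1)/N^\beta\big)^k,$$
and the right side tends to $0$.

Subadditivity gives $\psi(t)>0$. For integers $0\le j\le N$, it also gives
$$j\psi(t)\ge\psi(jt)\ge\psi(Nt)-(N-j)\psi(t)\ge(j-1)\psi(t).$$
For real $r\in[0,N]$ and $j=\lfloor r\rfloor$, item 2 of Lemma 4 gives $|\psi(rt)-\psi(jt)|\le\psi((r-j)t)\le2\psi(t)$. Consequently,
$$\Big|\frac{\psi(rt)}{\psi(t)}-r\Big|\le4\qquad(0\le r\le N).$$

Put $V^i_x=V_{itx}$ and $\mu_i=\mu/(i\psi(t))$. Whenever $\|x-y\|\le i$, the mass $\mu_i(V^i_x\setminus V^i_y)$ differs from $\|x-y\|$ by at most $4/i$. This proves (b). Condition (a) is clear, and the differences in (c) vanish by (H1). ∎

The next lemma recovers the perimeter from the votes.

**Lemma 6.** *A normed plane with a flat sequence has the following property.*

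> $(\star)$ *If a five-point set $\{o,u,v,x,y\}$ has a self-isometry that fixes $o$, exchanges $u$ with $v$, and exchanges $x$ with $y$, then $p(\{o,u,v,x\})=p(\{o,u,v,y\})$.*

*Proof.* We write $abc$ for $\{a,b,c\}$, and similarly for other sets. For $x\in U$,
$$0\le M_i-I_i(U)\le\sum_{y\in U}\mu_i(V^i_x\setminus V^i_y).$$
Fix a free ultrafilter on the indices, and let $J(U)$ be the limit of $M_i-I_i(U)$ along it. Then $0\le J(U)\le\sum_{y\in U}\|x-y\|$. Put $\Phi=J-p$. By (b), $\Phi$ vanishes on sets of at most two points. We show that it vanishes on sets of at most four.

*Step 1: ballots and their complements are asymptotically convex.* Let $w\in[a,c]$. The voters who treat $a$ and $c$ alike but treat $w$ differently have mass
$$\tfrac12\big(\mu_i(V^i_a\triangle V^i_w)+\mu_i(V^i_w\triangle V^i_c)-\mu_i(V^i_a\triangle V^i_c)\big).$$
This tends to $\|a-w\|+\|w-c\|-\|a-c\|=0$. We call such voters *exceptional* for $(a,w,c)$.

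If $w\in\operatorname{conv}\{a,b,c\}$, then $w\in[a,w']$ for some $w'\in[b,c]$. A voter who approves $a,b,c$ but not $w$ is exceptional for $(b,w',c)$ or for $(a,w,w')$. Adding $w$ therefore changes neither $J$ nor $p$, so
$$\Phi(U\cup\{w\})=\Phi(U)\qquad\text{if }|U|\le3\text{ and }w\in\operatorname{conv}U.\tag{10}$$

Next let $a,b,c,d$ be the consecutive vertices of a convex quadrilateral, possibly with a straight angle at $c$. Let $w$ be the intersection of its diagonals. A voter who approves $a$ and $c$, but neither $b$ nor $d$, is exceptional for $(a,w,c)$ or for $(b,w,d)$. Inclusion–exclusion gives $J(abcd)=J(abc)+J(acd)-J(ac)$. The function $p$ satisfies the same identity, so
$$\Phi(abcd)=\Phi(abc)+\Phi(acd).\tag{11}$$
By (10) and (11), $\Phi$ is additive when a triangle is cut from a vertex to the opposite side.

*Step 2: triangles.* Let $ABC$ be a nondegenerate triangle, and let $a,b,c$ be the midpoints of the sides opposite $A,B,C$. Cutting along $Aa$, and then along $ac$ and $ab$, gives
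$$\Phi(ABC)=\Phi(aBc)+\Phi(abC)+\Phi(Aca)+\Phi(Aab).$$
Applying (11) to both diagonals of the parallelogram $Acab$ turns this into
$$\Phi(ABC)=\Phi(aBc)+\Phi(abC)+\Phi(Abc)+\Phi(abc).$$

The central symmetry of this parallelogram is a self-isometry that exchanges $A$ with $a$ and $b$ with $c$. In formula (2) for $A$ and $a$, the terms from singletons and pairs cancel in the limit. Condition (c) thus gives $J(Abc)=J(abc)$, and hence $\Phi(Abc)=\Phi(abc)$. The other two corners are treated in the same way. Therefore
$$\Phi(ABC)=4\,\Phi(Abc).$$
Dilating a triangle by $2^k$ about a vertex thus multiplies $\Phi$ by $4^k$. But $J$ and $p$ are both $O(2^k)$ on the dilated triangle. Hence $\Phi$ vanishes on nondegenerate triangles. By (10) and (11), it vanishes on all sets of at most four points.

*Step 3: five points.* Let $\tau$ be the self-isometry in $(\star)$. Taking limits in (2) and using (c), we obtain
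$$0=\sum_{T\subseteq\{o,u,v\}}\frac{(-1)^{|T|}}{|T|+1}\Big(p(T\cup\{y\})-p(T\cup\{x\})\Big).$$
Distances determine $p$ on sets of at most three points, so $p(T\cup\{x\})=p(\tau T\cup\{y\})$ when $|T|\le2$. As $\tau$ permutes the subsets $T$ of each size, these terms cancel. The remaining term is $(\star)$. ∎

**Lemma 7.** *A normed plane with property $(\star)$ is Euclidean or isometric to some $X_m$.*

*Proof.* Let $P,Q$ be linearly independent extreme points of the unit ball. We first show that
$$F(\lambda):=\|\lambda P+Q\|-\|P+\lambda Q\|=0\qquad\text{for all }\lambda>0.\tag{12}$$
Suppose not. Since $F(1/\lambda)=-F(\lambda)/\lambda$, there is $\lambda_0>1$ such that $F$ has strictly opposite signs at the ends of $\Lambda=[1/\lambda_0,\lambda_0]$.

*Constructing a symmetric set.* Write $n(z)=z/\|z\|$ and fix a small $\delta>0$. For $\kappa\in[0,1]$ and $\lambda\in\Lambda$, put $\varepsilon=\delta\kappa$, $\eta=\delta(1-\kappa)$, $o=0$, and
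$$u=n(P-\varepsilon Q),\quad x=\lambda\,n(-P-\varepsilon Q),\quad v=n(Q+\eta P),\quad y=\lambda\,n(-Q+\eta P).$$
These five points are distinct, with $\|u\|=\|v\|=1$ and $\|x\|=\|y\|=\lambda$. The permutation in $(\star)$ is therefore a self-isometry as soon as both
$$G_1=\|u-x\|-\|v-y\|\qquad\text{and}\qquad G_2=\|v-x\|-\|u-y\|$$
vanish.

If $\varepsilon=0$, then $\|u-x\|=1+\lambda$. If $\varepsilon>0$, then
$$\|u-x\|<1+\lambda.\tag{13}$$
Indeed, equality would put the whole segment from $n(P-\varepsilon Q)$ to $n(P+\varepsilon Q)$ on the unit circle. That segment would contain the extreme point $P$ in its relative interior. Likewise, $\|v-y\|\le1+\lambda$, with equality only if $\eta=0$.

Hence $G_1>0$ at $\kappa=0$ and $G_1<0$ at $\kappa=1$. As $\delta\to0$, the function $G_2$ tends uniformly to $F(\lambda)$. For small $\delta$, it thus has opposite signs on the sides $\lambda=1/\lambda_0$ and $\lambda=\lambda_0$ of the rectangle $[0,1]\times\Lambda$. By the Poincaré–Miranda theorem [11], two continuous functions with these boundary signs have a common zero. At this zero, $0<\kappa<1$, so $\varepsilon,\eta>0$.

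*Comparing the perimeters.* We have
$$\frac{1/\varepsilon-\eta}{2}\,(P-\varepsilon Q)+\frac{1/\varepsilon+\eta}{2}\,(-P-\varepsilon Q)+(Q+\eta P)=0,$$
and all coefficients are positive for $\delta<1$. So $o\in\operatorname{conv}\{u,v,x\}$, and
$$2p(\{o,u,v,x\})=\|u-v\|+\|v-x\|+\|u-x\|.$$

Since $\varepsilon\eta<1$, the ray through $u$ lies strictly inside the cone spanned by $v$ and $y$. It meets $[v,y]$ at a point whose $P$-coordinate, in the basis $(P,Q)$, is positive and $O(\delta)$. The $P$-coordinate of $u$ is $1+O(\delta)$. For small $\delta$, the segments $[o,u]$ and $[v,y]$ therefore cross. So $o,v,u,y$ form a convex quadrilateral in this order, and
$$2p(\{o,u,v,y\})=\|u-v\|+\|u-y\|+1+\lambda.$$
By $G_2=0$ and (13), the second perimeter is strictly larger than the first. This contradicts $(\star)$ and proves (12).

*Identifying the unit ball.* Applying (12) to $(P,Q)$ and to $(P,-Q)$ shows that the linear map exchanging $P$ and $Q$ is an isometry. Together with $-\mathrm{id}$, these maps make the linear isometry group transitive on the extreme points.

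This group is compact, so in suitable coordinates it is a closed subgroup of $O(2)$. If it is infinite, it contains all rotations and the ball is a disc. If it is finite, the ball is a centrally symmetric polygon inscribed in a circle. With four vertices, this polygon is a linear image of the square. With at least six, the two neighbors of any vertex are linearly independent and have no other common neighbor. The orthogonal map that exchanges them fixes that vertex, so adjacent sides have equal Euclidean length. The polygon is therefore regular. ∎

*Proof of Corollary 1.* Isometric finite subsets of the Euclidean plane are congruent, and Theorem 2 covers the polygons. Conversely, the two quadruples in $(\star)$ are isometric. So invariance of the perimeter implies $(\star)$, and Lemma 7 applies. ∎

**Lemma 8.** *If $\dim E\ge3$ and every two-dimensional subspace of $E$ is Euclidean or isometric to some $X_m$, then $E$ is an inner product space.*

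*Proof.* Fix a three-dimensional subspace. Its two-dimensional subspaces form a connected family, and their isometry classes vary continuously in the Banach–Mazur distance. A countable connected metric space is a single point, so all these planes are isometric.

By the theorem of Auerbach, Mazur and Ulam [2], a three-dimensional real normed space whose two-dimensional subspaces are all isometric is Euclidean. Hence the parallelogram law holds throughout $E$. ∎

*Proof of Theorem 4.* Suppose that for every $\beta\in(0,1)$, some approval rule on $E$ satisfies (H1)–(H3). Spaces of dimension at most one are Euclidean, so let $\dim E\ge2$.

The hypotheses pass to subspaces. By Lemmas 5–7, every two-dimensional subspace of $E$ is Euclidean or isometric to some $X_m$. By Lemma 8, $E$ itself is either some $X_m$ or an inner product space.

It remains to exclude inner product spaces of infinite dimension. In such a space, Lemma 4 makes $1-\psi(\|x-y\|)$ a continuous positive definite kernel on every Euclidean $\mathbb R^n$. Schoenberg's theorem [17] then gives
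$$1-\psi(t)=\int_{[0,\infty)}e^{-rt^2}\,d\gamma(r)$$
for a probability measure $\gamma$. The right side is positive, which contradicts $\psi(\alpha)=1$. ∎

*Proof of Proposition 2.* Assume $\dim E\ge2$, and normalize every electorate so that $I_\theta(\{x\})=1$. The function $\psi_\theta(v)=1-I_\theta(\{0,v\})$ is even and subadditive, and so is $\bar\psi=\int\psi_\theta\,d\nu$.

Integrating (9) and using Axiom 5 gives $\bar\psi(v)\le18L\|v\|$. As in Lemma 4, it also gives $\bar\psi(v)=1$ for $\|v\|\ge\alpha$. By Fekete's lemma for continuous subadditive functions, $\bar\psi(tv)/t$ converges as $t\to0$ to
$$N(v)=\sup_{t>0}\bar\psi(tv)/t.$$
The function $N$ is finite, positively homogeneous, and positive away from $0$.

Let $t_i=2^{-i}$. By subadditivity, $\psi_\theta(t_iv)/t_i$ increases to a limit $N_\theta(v)$, which is $\nu$-integrable by monotone convergence. For a finite set $S$ and $x,y\in S$, put
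$$\Delta_{i,\theta}=\frac{s_\theta(t_iS)(t_ix)-s_\theta(t_iS)(t_iy)}{t_i}.$$
By (7) and a union bound,
$$|\Delta_{i,\theta}|\le N_\theta(x-y),\qquad1\le Z_\theta(t_iS)\le1+t_i\sum_{w\in S}N_\theta(w-x).$$
If a self-isometry of $S$ maps $x$ to $y$, then Axiom 2 gives $\int\Delta_{i,\theta}/Z_\theta(t_iS)\,d\nu=0$. By dominated convergence, $\int\Delta_{i,\theta}\,d\nu\to0$. Applied to isosceles triples through (8), this shows that $N=c\|\cdot\|$ for some $c>0$.

Now pool the electorates by setting
$$I_i(U)=\frac1{c\,t_i}\int I_\theta(t_iU)\,d\nu(\theta).$$
These numbers satisfy (a)–(c) of Definition 2 on every two-dimensional subspace. The proof of Lemma 6 uses only the nonnegative masses of approval patterns on finite sets, which can be integrated over $\theta$, so it applies unchanged. Lemmas 7 and 8 complete the proof. ∎
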